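\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Hardness Threshold of Clustering Preserving Transformations for $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centric transformations turn a dataset with a known optimal $k$-means partition into new labeled datasets.
This note determines how far the clusters must be shrunk before all such datasets become easy to cluster.
For $n$ points and any fixed $k\ge2$ the critical factor is $(\log n)^{-1/2+o(1)}$, so no constant factor suffices.
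For two clusters of equal size, a partition correlated with the optimal one can be found in polynomial time if the factor is below $\sqrt{2/\pi}$, and cannot if it is above.
The lower bounds assume the randomized Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

This note studies the computational difficulty of the datasets generated by K{\l}opotek's clustering preserving transformation \cite{Klopotek}.
The transformation was proposed as a source of test data for $k$-means algorithms.
It keeps the optimal partition, but it also makes the clusters tighter, and so it might make the test trivial.

In practical terms, we find out:
\begin{itemize}
\item how much shrinking guarantees that an efficient algorithm recovers the labels of every generated dataset,
\item how much shrinking can be applied while some generated datasets still defeat every efficient algorithm.
\end{itemize}
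The two answers match in the exponent of $\log n$. On the theoretical side, they show that shrinking the optimal clusters by an arbitrarily strong constant factor does not make even $2$-means tractable.

Recall that for a dataset $\mathbf X=(x_1,\dots,x_n)$ in $\R^d$ (repetitions allowed), $k$-means asks for a partition $\Gamma=\{C_1,\dots,C_k\}$ of the indices into nonempty clusters that minimizes
\[
Q(\Gamma)=\sum_{a=1}^k\sum_{i\in C_a}\|x_i-\mu_a\|^2=\sum_{i=1}^n\|x_i\|^2-\sum_{a=1}^k n_a\|\mu_a\|^2 .
\]
Here $\mu(P)$ is the gravity center of the points indexed by $P$, $\mu_a=\mu(C_a)$ and $n_a=|C_a|$.

The consistency axiom of Kleinberg \cite{Kleinberg} fails for $k$-means. The following substitute holds.

\begin{definition}[\cite{KK,Klopotek}]
A \emph{$\Gamma^{++}$ transform} picks a subset $P$ of one cluster of $\Gamma$ and a factor $0<\lambda\le1$, and replaces $x_i$ by $\mu(P)+\lambda(x_i-\mu(P))$ for all $i\in P$.
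\end{definition}

\begin{theorem}[\cite{Klopotek}]\label{thm:old}
An optimal $k$-means partition $\Gamma$ stays optimal after a $\Gamma^{++}$ transform.
\end{theorem}

We measure the amount of shrinking as follows.

\begin{definition}
Let $\Gamma$ be an optimal $k$-means partition of $\mathbf X$ with distinct gravity centers. Let $\mathbf X_\lambda$ consist of the points
\[
y_i=\mu_a+\lambda(x_i-\mu_a),\qquad i\in C_a,\quad a=1,\dots,k .
\]
We call $\mathbf X_\lambda$ a \emph{$\lambda$-shrunk dataset} with partition $\Gamma$.
\end{definition}

The map $\mathbf X\mapsto\mathbf X_\lambda$ is affine on each cluster and commutes with $\Gamma^{++}$ transforms. By Theorem \ref{thm:old}, any sequence of $\Gamma^{++}$ transforms therefore yields a $\lambda$-shrunk dataset, provided that its whole-cluster steps contract each cluster by a total factor of at most $\lambda$. In particular a $\lambda$-shrunk dataset is $\lambda'$-shrunk for $\lambda\le\lambda'\le1$.

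For $\lambda<1$ the partition $\Gamma$ is the only optimum of $\mathbf X_\lambda$. Indeed, for $\Gamma'\ne\Gamma$ the difference $Q(\Gamma')-Q(\Gamma)$ is concave in $\lambda$ (as in \cite{Klopotek}), positive at $0$ and nonnegative at $1$. Recovering $\Gamma$ is thus the same as solving $k$-means on $\mathbf X_\lambda$.

Inputs have rational coordinates, and the dimension is part of the input. Randomized algorithms must succeed with probability at least $2/3$. The \emph{randomized Exponential Time Hypothesis} (rETH) says that, for some $\delta>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$. We use it in the following form, which results from the isolation theorem of \cite{CIKP} followed by the sparsification lemma of \cite{IPZ}.

\begin{theorem}[\cite{CIKP,IPZ}]\label{thm:eth}
Under rETH, no randomized algorithm decides in time $2^{o(M)}$ whether a 3-CNF formula with $M$ clauses and at most one satisfying assignment is satisfiable.
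\end{theorem}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} states and proves the thresholds. Section \ref{sec:examples} gives two examples, and Section \ref{sec:final} lists what remains open.

\section{Related Work}\label{sec:related}

K{\l}opotek and K{\l}opotek \cite{KK} proposed centric transformations for the generation of test data, and \cite{Klopotek} extended them to parts of clusters for every $k$. We know of no earlier lower bound for the resulting datasets.

Bilu and Linial \cite{BL} asked whether instances with a stable optimum are easy.
Angelidakis, Makarychev and Makarychev \cite{AMM} showed that center-based clustering is easy if the optimum survives all perturbations of the distances by a factor of $2$.
Friggstad, Khodamoradi and Salavatipour \cite{FKS} proved, under a PCP hypothesis, that Euclidean $k$-means stays hard for some factor $1+\varepsilon_0$. They stress that ordinary gap reductions do not preserve stability.
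The same obstacle appears here. It is not enough that unsatisfiable formulas give datasets without a good partition. A satisfiable formula must give a dataset whose optimum has no competitor even after the clusters are greatly inflated.

Kumar and Kannan \cite{KumarKannan} introduced spectral conditions for recovery. Li et al.\ \cite{Li} proved that such a condition makes the semidefinite relaxation of Peng and Wei \cite{PW} exact. Our general algorithm is an application of their theorem. Our algorithms for equal clusters start from Nesterov's $2/\pi$ approximation \cite{Nesterov}.

Bri\"et, Regev and Saket \cite{BRS}, building on Guruswami et al.\ \cite{GRSW}, proved that Nesterov's ratio is optimal unless P${}={}$NP. From them we take the ideas of encoding labelings in a linear subspace and of testing them with random signs. What we add is control of every direction orthogonal to the solution in the satisfiable case. For random subspaces with a planted vector, Mao and Wein \cite{MW} give lower bounds against low-degree methods. Our subspaces come from worst-case formulas.

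The construction uses some classical tools: independent scalar products inside a matrix product, after Ruzsa and Szemer\'edi \cite{RS} and Strassen \cite{Strassen}, the routing networks of Bene\v{s} \cite{Benes}, and dependent random choice \cite{FS}.

\section{The Hardness Threshold}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $\lambda\le\lambda_0=1/\bigl(8\sqrt{k(1+\ln n)}\bigr)$, the partition of every $\lambda$-shrunk dataset can be found in polynomial time.
\item[(b)] Assume rETH, and fix $k$ and $0<\varepsilon<1/2$. No randomized polynomial-time algorithm finds the partition of every $\lambda$-shrunk dataset with $\lambda=(\ln n)^{-1/2+\varepsilon}$. Hence the same holds for every constant $\lambda\in(0,1]$.
\end{enumerate}
\end{theorem}

A partition into two clusters is a sign vector $u\in\{\pm1\}^n$. The \emph{overlap} of $z\in\{\pm1\}^n$ with it is $|\frac1n\sum_iz_iu_i|$.

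\begin{theorem}\label{thm:equal}
Fix $\lambda\in(0,1)$ and consider $\lambda$-shrunk datasets with two clusters of equal size.
\begin{enumerate}
\item[(a)] If $\lambda<\sqrt{2/\pi}$, any constant overlap below $(\sqrt{2/\pi}-\lambda)/(1-\lambda)$ can be reached in randomized polynomial time. If $\lambda<1/2$, the partition can be found exactly.
\item[(b)] Assume rETH. If $\lambda>\sqrt{2/\pi}$ and $0<\varepsilon<1$, no randomized polynomial-time algorithm reaches overlap $2^{-(\log n)^{1-\varepsilon}}$ on all such datasets.
\end{enumerate}
\end{theorem}

We prove parts (a) first. We then construct a subspace from a formula and turn it into datasets for parts (b). Throughout, $\log$ is binary and $\E$ over a finite set is the uniform average.

\subsection{The algorithms}

Put $r_i=x_i-\mu_a$ for $i\in C_a$, and let $R_a$ be the matrix with rows $r_i$, $i\in C_a$. Let
\[
W=\min_{a\ne b}\frac{\|\mu_a-\mu_b\|^2}{1/n_a+1/n_b}>0
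\]
be the smallest increase of $Q$ caused by merging two clusters.

\begin{lemma}\label{lem:norm}
If $\Gamma$ is optimal for $\mathbf X$, then $\|R_a\|_{\rm op}^2\le8W(1+\ln n)$ for each $a$.
\end{lemma}

\begin{proof}
Merge the cheapest pair, and let $C$ be the cluster that now contains $C_a$. Splitting a nonempty proper subset $A$ off $C$ lowers $Q$ by at least $|A|\,\|\mu(A)-\mu(C)\|^2$. By optimality this quantity is at most $W$, and trivially so for $A=C$. Applying this to a nonempty $A\subseteq C_a$ and to $C_a$ gives $\|\mu(A)-\mu_a\|\le2\sqrt{W/|A|}$.

For a unit vector $\theta$, the $j$-th largest of the numbers $\ip{r_i}{\theta}$, $i\in C_a$, is therefore at most $2\sqrt{W/j}$. The same holds for $-\theta$. Hence $\sum_{i\in C_a}\ip{r_i}{\theta}^2\le8W\sum_{j\le n}1/j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The Peng--Wei relaxation minimizes $\sum_{i,j}Z_{ij}\|y_i-y_j\|^2$ over positive semidefinite $Z$ with nonnegative entries, row sums $1$ and trace $k$. By \cite[Theorem 3.1]{Li}, the matrix $Z^*=\sum_a\mathbf 1_{C_a}\mathbf 1_{C_a}^T/n_a$ is its minimizer on $\mathbf X_\lambda$ if, for all $a\ne b$ and $i\in C_a$,
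\[
\Bigl\langle y_i-\frac{\mu_a+\mu_b}2,\frac{\mu_a-\mu_b}{\|\mu_a-\mu_b\|}\Bigr\rangle>
\frac12\sqrt{\Bigl(\frac1{n_a}+\frac1{n_b}\Bigr)\sum_l\|\lambda R_l\|_{\rm op}^2}\,.
\]
By optimality $x_i$ is at least as close to $\mu_a$ as to $\mu_b$, so the left side is at least $(1-\lambda)\|\mu_a-\mu_b\|/2$. By Lemma \ref{lem:norm} the condition holds when $(1-\lambda)^2>8k\lambda^2(1+\ln n)$. This is true at $\lambda=2\lambda_0\le1/4$.

It remains to see that an approximate solution suffices. For a fixed feasible $Z$, its excess cost over $Z^*$ on $\mathbf X_\lambda$ is
\[
2\sum_an_a\|\mu_a\|^2-2\sum_{i,j}Z_{ij}\ip{y_i}{y_j}.
\]
This is concave in $\lambda$ and nonnegative at $2\lambda_0$. For $\lambda\le\lambda_0$ it is thus at least half of its value at $0$, hence at least $\frac12\kappa\min_{a\ne b}\|\mu_a-\mu_b\|^2$, where $\kappa$ is the sum of the entries of $Z$ between different clusters. The eigenvalues of $Z$ lie in $[0,1]$, so $\|Z-Z^*\|_F^2\le2k-2\ip Z{Z^*}\le2\kappa$. Solving the relaxation to polynomially many bits therefore gives $Z^*$ within $1/(3n)$ in each entry, which reveals $\Gamma$.
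\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}(a)]
Center the data, so that the gravity centers are $\pm\mu$. For the analysis assume $\|\mu\|=1$. For $z\in\{\pm1\}^n$ put $w(z)=\E_iz_iy_i$ and $\rho(z)=\E_iz_iu_i$. Optimality of $u$ for $\mathbf X$ means that $\|\E_iz_ix_i\|^2\le1-(\E_iz_i)^2\le1$. Since $y_i=(1-\lambda)u_i\mu+\lambda x_i$, we get
\begin{equation}\label{eq:capsule}
\|w(z)-(1-\lambda)\rho(z)\mu\|\le\lambda,\qquad \|w(z)\|\le\lambda+(1-\lambda)|\rho(z)| .
\end{equation}
Nesterov's algorithm \cite{Nesterov} maximizes a positive semidefinite quadratic form over $\{\pm1\}^n$ within a factor $2/\pi-\delta$, for any fixed $\delta>0$. As $\|w(u)\|=1$, it finds $z$ with $\|w(z)\|^2\ge2/\pi-\delta$. By \eqref{eq:capsule} this gives the stated overlap.

Let now $\lambda<1/2$. Starting from this $z$, repeat the update $z_i'=\operatorname{sign}\ip{y_i}{w(z)}$, breaking ties arbitrarily. Put $t=\|w(z)\|$, $t'=\|w(z')\|$ and $c=|\ip{w(z)}\mu|$, and suppose that $1/2\le t^2\le1$, as holds at the start. Then $t'\ge\E_i|\ip{y_i}{w(z)}|/t\ge c/t$. There are two cases.
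\begin{itemize}
\item If $c\le1-\lambda$, we use $t^2\le c^2+\lambda^2$, which follows from \eqref{eq:capsule}. It gives $c\ge1/2$ and $c-t^2\ge c(1-c)-\lambda^2\ge\lambda(1-2\lambda)$. So $t'\ge t+\lambda(1-2\lambda)$.
\item If $c>1-\lambda$, then $w(z)$ is within $\lambda$ of one of $\pm(1-\lambda)\mu$. Thus $2(1-\lambda)c\ge t^2+1-2\lambda$, and so $1-t'\le(1-t)/(2-2\lambda)$.
\end{itemize}
In both cases $1-t$ drops by a constant factor. After $O(\log n)$ updates $1-t<1/n$. Then \eqref{eq:capsule} gives $|\rho(z)|>1-2/n$, that is, $z=\pm u$.
\end{proof}

\subsection{A subspace with one exceptional direction}

For real $L\times L$ matrices $g$ with rows $g_v$ we use the inner product $\ip g{g'}=\E_v\,g_v\cdot g'_v$. Call $g$ \emph{$\eta$-flat} if
\[
\E_v\|g_v\|_\infty^2\le\eta\|g\|^2 .
\]
A \emph{labeling} is a matrix $f$ whose row $v$ has a $1$ in one column $\sigma_v$ and zeros elsewhere. It has norm $1$ and is not $\eta$-flat for any $\eta<1$.

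\begin{proposition}\label{prop:subspace}
Fix $0<\varepsilon<1$. Let $\Phi$ be a 3-CNF formula with $M$ clauses, $M$ large, and at most one satisfying assignment. In time $2^{o(M)}$ one can compute $L\ge M$ and a rational basis of a subspace $V\subseteq\R^{L\times L}$ such that, for $\eta=2^{-(\log L)^{1-\varepsilon}}$:
\begin{enumerate}
\item[(i)] if $\Phi$ is unsatisfiable, every $g\in V$ is $\eta$-flat;
\item[(ii)] if $\Phi$ is satisfiable, $V$ contains a labeling $f$, and every $g\in V$ orthogonal to $f$ is $\eta$-flat.
\end{enumerate}
\end{proposition}

The proof takes three lemmas. The first packs an assignment into a few matrices, so that multiplying all of them by a vector yields only $o(M)$ bits. The second checks the matrices from such products. The third turns this check into $V$.

\begin{lemma}\label{lem:equations}
Fix $\delta>0$. From $\Phi$ one can compute in time $2^{o(M)}$ a field $\F$ of odd order $q\ge M$ and a system of equations in unknown matrices $U_1,\dots,U_s\in\F^{b\times b}$ with the following properties. Each equation has one of the forms
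\begin{equation}\label{eq:forms}
U_l=C,\qquad U_l=U_i+U_j,\qquad U_l=U_i^TU_j,\qquad U_l=\varphi(U_i)^T,
\end{equation}
where $C$ is a constant matrix and $\varphi$ is an automorphism of $\F$ applied entrywise. The solutions are in bijection with the satisfying assignments. The number $D=2b(s+1)$ satisfies $D\log q=o(M)$ and $D\le(\log q)^\delta$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Fix an integer $r\ge11/\delta$. Let $h$ be the least multiple of $4$ such that $6^h(K/2)^r\ge3M$, where $K=2^{h/4}$. Then $6^hK^r=O(M)$. Choose distinct primes $d_1,\dots,d_r\in[K,2K]$ and a prime $p\in[2K,4K]$. With tensor products over $\F_p$, the algebra $\F=\bigotimes_j\F_{p^{d_j}}$ is a field, because the degrees are coprime. For $b=3^h$ we have
\[
\F^{b\times b}=(\F_p^{3\times3})^{\otimes h}\otimes\F_{p^{d_1}}\otimes\dots\otimes\F_{p^{d_r}} .
\]
Denote these $J=h+r$ factors by $\mathcal A_1,\dots,\mathcal A_J$.

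\emph{Coordinatewise products.} Write $\circ$ for the coordinatewise product. For each factor there are a length $\ell_j$ and linear maps $\alpha_j,\beta_j:\F_p^{\ell_j}\to\mathcal A_j$ and $\gamma_j:\mathcal A_j\to\F_p^{\ell_j}$, with $\alpha_j$ injective, such that
\[
\gamma_j\bigl(\alpha_j(\xi)\beta_j(\xi')\bigr)=\xi\circ\xi' .
\]
For a field factor of degree $d$ take $\ell_j=\lceil d/2\rceil$. Let $\alpha_j=\beta_j$ interpolate by a polynomial of degree below $\ell_j$ at $\ell_j$ fixed points of $\F_p$, and let $\gamma_j$ evaluate at these points. The product has degree below $d$, so no reduction occurs.
For a matrix factor take $\ell_j=6$, and index the coordinates by the orderings $(i_1,i_2,i_3)$ of $\{1,2,3\}$. Let $\alpha_j$ put this coordinate in position $(i_1,i_2)$ and $\beta_j$ put it in position $(i_2,i_3)$, with zero diagonals. Let $\gamma_j$ read it from position $(i_1,i_3)$.

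Let $\Omega=\prod_j\mathbb Z_{\ell_j}$, so $|\Omega|\ge3M$. The tensor products $\alpha,\beta,\gamma$ satisfy the same identity on $\F_p^\Omega$. We represent $\xi\in\F_p^\Omega$ by the matrix $\alpha(\xi)$. Let $\alpha^-$ be the tensor product of left inverses of the $\alpha_j$.

\emph{Costs.} We compute with these matrices by introducing new unknowns, each defined from earlier ones by one equation \eqref{eq:forms}. The cost is the number of new unknowns. Constants, sums, transposes, products and automorphisms cost $O(1)$.

An $\F_p$-linear map on one matrix factor is a sum of nine maps $U\mapsto BUB'$. An $\F_p$-linear map on a field factor of degree $d$ is a combination, with coefficients in that factor, of its $d$ automorphisms. So a linear map on one factor costs $O(K)$, and a tensor product of such maps costs $O(hK)$. The maps $\alpha\alpha^-$, $\beta\alpha^-$ and $\alpha\gamma$ are of this kind. Hence $\alpha(\xi\circ\xi')$ is obtained from $\alpha(\xi)$ and $\alpha(\xi')$ at cost $O(hK)$.

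A permutation of $\Omega$ that changes only the $j$-th index acts on $\xi$ as a sum of $\ell_j$ cyclic shifts of that index, each multiplied coordinatewise by a constant $0/1$ vector. It costs $O(hK^2)$. Every permutation of $\Omega$ is a product of $2J-1$ such permutations \cite{Benes}. Indeed, by K\H{o}nig's edge coloring theorem a permutation of $\Omega_1\times\Omega_2$ factors into three that change only the first, the second and the first index, and one recurses on the middle one. So any permutation costs $O(h^2K^2)$.

\emph{The formula.} Assign a separate position of $\Omega$ to each occurrence of a variable. Let $\pi_1$ permute cyclically the occurrences of each variable, and $\pi_2$ the occurrences within each clause. Require $U_1=\alpha\alpha^-(U_1)$, so that $U_1=\alpha(\xi)$ for a unique $\xi$. Require further that $\xi$ vanishes at unused positions, that $\xi\circ\xi=\xi$, and that $\pi_1\xi=\xi$. Then $\xi$ encodes an assignment. The indicator $\zeta$ of its false literals is a coordinatewise affine function of $\xi$. Finally require $\zeta\circ\pi_2\zeta\circ\pi_2^2\zeta=0$. Each requirement equates two computed matrices, which \eqref{eq:forms} can express by adding a zero matrix. All unknowns are determined by $U_1$, so we have the claimed bijection.

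\emph{Sizes.} We have $s=O(h^2K^2)$, hence $D=O(h^22^{-h/2}6^h)$, and $K^r\le\log q=O(hK^r)$. So $D\log q=O(h^32^{-h/2}M)=o(M)$. For large $M$ also $q\ge M$ and $D\le6^h\le K^{11}\le(\log q)^\delta$. The construction takes time polynomial in $q$.
\end{proof}

We shall repeatedly use the fact that a nonzero polynomial of degree at most $2$ over $\F$ vanishes on at most a $2/q$ fraction of its inputs.

\begin{lemma}\label{lem:check}
In time $q^{O(D)}$ one can compute a set $\mathcal R\subseteq\{(v,\sigma)\in\F^D\times\F^D: v\cdot\sigma=0\}$ with the following property. If $\Phi$ is satisfiable, one skew-symmetric matrix $A^*$ has $(v,A^*v)\in\mathcal R$ for all $v$. Every other skew-symmetric $A$ (every one, if $\Phi$ is unsatisfiable) has $(v,Av)\in\mathcal R$ for at most a $2/q$ fraction of all $v$.
\end{lemma}

\begin{proof}
Write $v=(u,e,u',e')$ and $\sigma=(c,z,c',z')$, with $u,u',c,c'\in\F^b$ and $e,e',z,z'\in(\F^b)^s$. Define $\mathcal R$ by the conditions
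\begin{equation}\label{eq:structure}
u\cdot c+e\cdot z=u'\cdot c'+e'\cdot z'=u'\cdot c+e\cdot z'=u\cdot c'+e'\cdot z=0
\end{equation}
and by one condition for each equation of the system. For the four forms in \eqref{eq:forms} these are, respectively,
\begin{equation}\label{eq:gates}
z_l=Cu,\quad z_l=z_i+z_j,\quad u\cdot z_l'=z_i\cdot z_j',\quad z_l\cdot\varphi(u')=u\cdot\varphi(z_i').
\end{equation}
The first two conditions in \eqref{eq:structure} give $v\cdot\sigma=0$. If $U$ is the vertical stack of matrices $U_1,\dots,U_s$, then
\[
A_Uv=(-U^Te,\;Uu,\;-U^Te',\;Uu')
\]
defines a skew-symmetric matrix, and \eqref{eq:structure} holds at every $(v,A_Uv)$. If $U$ solves the system, so does \eqref{eq:gates}. This gives $A^*$.

Conversely, let a skew-symmetric $A$ pass on more than a $2/q$ fraction of all $v$. Then \eqref{eq:structure} holds identically for $\sigma=Av$. The first identity forces the block of $A$ linking $(u,e)$ with $(u',e')$ to vanish. So $c=Pu-U^Te$ and $z=Uu+Be$ with $P,B$ skew-symmetric, and likewise with primes. The third identity reads
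\[
u'\cdot Pu+e\cdot(U'-U)u'+e\cdot B'e'=0 .
\]
Hence $P=0$, $B'=0$ and $U'=U$. The fourth gives $P'=0$ and $B=0$. Thus $A=A_U$. Each condition in \eqref{eq:gates} now has degree at most $2$ in $(u,u')$ or in $(u,\varphi(u'))$. So it holds identically, which says that $U$ solves the system.
\end{proof}

Put $L=q^D$, and index rows by $v\in\F^D$ and columns by $\sigma\in\F^D$. Let $V$ consist of the real matrices $g$ that vanish outside $\mathcal R$ and satisfy
\begin{equation}\label{eq:V}
\sum_{\sigma:\,\sigma\cdot w=c}g(v,\sigma)=\sum_{\sigma:\,\sigma\cdot w=c}g(v+tw,\sigma)
\qquad(v,w\in\F^D,\ t,c\in\F).
\end{equation}
If $\Phi$ is satisfiable, the labeling $f$ with $\sigma_v=A^*v$ lies in $V$, because $A^*w\cdot w=0$.

\begin{lemma}\label{lem:flat}
Let $g\in V$, and if $\Phi$ is satisfiable let $g\perp f$. Then $g$ is $5q^{-1/(2D+2)}$-flat.
\end{lemma}

\begin{proof}
Let $\|g\|=1$. Fix a nontrivial additive character $\chi$ of $\F$ and put
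\[
G(v,w)=\sum_\sigma g(v,\sigma)\chi(\sigma\cdot w).
\]
Then $\E|G|^2=1$ and $g(v,\sigma)=\E_wG(v,w)\chi(-\sigma\cdot w)$.

Call a function $H$ \emph{invariant} if $H(v+tw,w)=H(v,w)$ for all $v,w,t$. By \eqref{eq:V}, $G$ is invariant. For invariant $H$, the function $h(v)=\E_wH(v,w)$ satisfies
\begin{equation}\label{eq:bessel}
\Var h\le\E|H|^2/q .
\end{equation}
Indeed, the $q$ vectors $v+tw$, $t\in\F$, are uniform and pairwise independent. So the $q$ functions $h(v+tw)-\E h$ are orthogonal. Each has squared norm $\Var h$ and, by invariance, inner product $\Var h$ with $H$. Bessel's inequality gives \eqref{eq:bessel}.

\emph{Step 1: for every skew-symmetric $A$,}
\begin{equation}\label{eq:graph}
\E_v\,g(v,Av)^2\le2/q .
\end{equation}
The function $G(v,w)\chi(-Av\cdot w)$ is invariant, so $h(v)=g(v,Av)$ has variance at most $1/q$. If $A=A^*$, then $\E h=\ip gf=0$. Otherwise $h$ is supported on at most a $2/q$ fraction of all $v$, so $(\E h)^2\le\frac2q\E h^2$. In both cases $\E h^2\le1/(q-2)\le2/q$.

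\emph{Step 2: put $m(v)=\|g_v\|_\infty$ and $\tau=2q^{-1/(2D+2)}$. Then $\E m\le2\tau$.}
Suppose not. Then $\tau<1$, and $T=\{v:m(v)\ge\tau\}$ satisfies $\E[m\mathbf 1_T]>\tau$. Choose $a(v)$ with $|g(v,a(v))|=m(v)$ and $a(v)\cdot v=0$. This is possible since $g$ vanishes outside $\mathcal R$. Put
\[
\theta(v)=\mathbf 1_T(v)\operatorname{sign}g(v,a(v)),\qquad \psi_t(v,w)=\theta(v+tw)\,\chi\bigl(a(v+tw)\cdot w\bigr).
\]
By invariance $\E[G\overline{\psi_t}]=\E[m\mathbf 1_T]>\tau$ for every $t$. Hence $\E_{v,w}|\E_t\psi_t|^2>\tau^2$.

For $t\ne t'$ the vectors $v_1=v+tw$ and $v_2=v+t'w$ are independent, and
\[
\bigl(a(v_1)-a(v_2)\bigr)\cdot w=\frac{\Delta(v_1,v_2)}{t'-t},\qquad\Delta(v_1,v_2)=a(v_1)\cdot v_2+a(v_2)\cdot v_1 .
\]
Expanding the square and summing over $t,t'$ gives
\[
\tau^2<\frac1q+\E\Bigl[\theta(v_1)\theta(v_2)\Bigl(\mathbf 1_{\Delta=0}-\frac1q\Bigr)\Bigr]\le\frac1q+\Pr[v_1\in T,\ \Delta(v_1,v_2)=0].
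\]
Since $\tau^2\ge4/q$, the last probability is at least $3\tau^2/4$.

Take independent uniform $v,v_1,\dots,v_D$. By Jensen's inequality, the event that $v\in T$ and $\Delta(v,v_i)=0$ for all $i$ has probability at least
\[
(3\tau^2/4)^D=4\cdot3^D/(\tau^2q)\ge12/(\tau^2q).
\]
The $v_i$ fail to form a basis with probability at most $2/q$. So for some fixed basis, the set $T'$ of those $v$ for which the event holds has density at least $10/(\tau^2q)$.

Define a linear map $A$ by $Av\cdot v_i=-a(v_i)\cdot v$ for $i=1,\dots,D$. On $T'$ we have $a(v)=Av$, and hence $v\cdot Av=0$. The density of $T'$ exceeds $2/q$, so $A$ is skew-symmetric. But $|g(v,Av)|\ge\tau$ on $T'$, so $\E_vg(v,Av)^2\ge10/q$. This contradicts \eqref{eq:graph}.

\emph{Step 3.} We have $m(v)\le h(v):=\E_w|G(v,w)|$ and $\E h\le1$. As $|G|$ is invariant, $\Var h\le1/q$. Using $\E m^2\le1$ we conclude that
\[
\E m^2\le\E[mh]\le\E m\,\E h+\sqrt{\E m^2\,\Var h}\le2\tau+q^{-1/2}\le5q^{-1/(2D+2)}.\qedhere
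\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:subspace}]
Take $\delta=\varepsilon/3$ in Lemma \ref{lem:equations}. Then $L=q^D=2^{o(M)}$, and $V$ is defined by $L^{O(1)}$ linear equations with coefficients $0,\pm1$. Moreover $(\log L)^{1-\varepsilon}\le(\log q)^{1-2\varepsilon/3}$, whereas $\log q/(2D+2)\ge\frac14(\log q)^{1-\varepsilon/3}$. So $5q^{-1/(2D+2)}\le\eta$ for large $M$, and Lemma \ref{lem:flat} gives (i) and (ii).
\end{proof}

\subsection{The hard datasets}

The data points will lie in $V$. Our inner product is a multiple of the standard one, so both give the same optimal partitions. For a row index $v$ and a rational vector $\omega\in\R^L$, let $y(v,\omega)\in V$ be the point with
\[
\ip{y(v,\omega)}g=\omega\cdot g_v\qquad\text{for all }g\in V .
\]
It is rational and is computed from $V$ without knowledge of $f$.

The vectors $\omega$ come from the usual spaces of limited independence. Identify the columns $\sigma$ with distinct elements of a field $\mathbb K$ of characteristic $2$ with $L\le|\mathbb K|<2L$. For a uniform polynomial $P$ over $\mathbb K$ of degree below $t$, the values $P(\sigma)$ are uniform and $t$-wise independent.

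We need a criterion for a dataset to be $\lambda$-shrunk. Given a partition $\{S,S^c\}$ and $\xi\in\R^n$, let $\bar\xi$ be obtained by averaging $\xi$ on $S$ and on $S^c$, and put $\tilde\xi=\xi-\bar\xi$. For a set $A$ of indices write $\xi(A)=\sum_{i\in A}\xi_i$ and
\[
e(A)=\|\widetilde{\mathbf 1_A}\|_2^2=\sum_{C\in\{S,S^c\}}\frac{|A\cap C|\,|C\setminus A|}{|C|}.
\]

\begin{lemma}\label{lem:criterion}
Let $y_1,\dots,y_n\in V$ sum to zero, let $\sum_{i\in S}y_i$ be a nonzero multiple of a unit vector $f$, and put $u_i=\ip{y_i}f$. Suppose that for all $A$ and all unit vectors $g\perp f$ in $V$,
\begin{equation}\label{eq:criterion}
\frac2\lambda\,\bar u(A)\tilde u(A)+\frac1{\lambda^2}\Bigl(\tilde u(A)^2+\Bigl(\sum_{i\in A}\ip{y_i}g\Bigr)^2\Bigr)\le\|\bar u\|_2^2\;e(A).
\end{equation}
(If $V$ is spanned by $f$, take $g=0$.) Then the dataset is $\lambda$-shrunk with partition $\{S,S^c\}$.
\end{lemma}

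\begin{proof}
The gravity center of the cluster of $y_i$ is $\bar u_if$. We must show that $\{S,S^c\}$ is optimal for the points $x_i=\bar u_if+(y_i-\bar u_if)/\lambda$. Put $\xi=\mathbf 1_A-|A|/n$. Then
\[
Q(\{A,A^c\})=\sum_i\|x_i\|^2-\Bigl\|\sum_{i\in A}x_i\Bigr\|^2\Big/\|\xi\|_2^2,\qquad\|\xi\|_2^2=\|\bar\xi\|_2^2+e(A).
\]
The vectors $\bar\xi$ and $\bar u$ are parallel, since both sum to zero and are constant on $S$ and on $S^c$. So $\bar u(A)^2=\|\bar u\|_2^2\|\bar\xi\|_2^2$. Adding this to \eqref{eq:criterion} and maximizing over $g$ gives $\|\sum_{i\in A}x_i\|^2\le\|\bar u\|_2^2\|\xi\|_2^2$. Equality holds for $A=S$.
\end{proof}

For Theorem \ref{thm:main}(b) we spread the variance of every flat direction evenly over many scales. A split into two clusters can exploit only a bounded number of these scales, while the direction $f$ uses all of them at once.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
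\emph{The dataset.} Let first $k=2$. Take $V,L,\eta$ from Proposition \ref{prop:subspace}, and put
\[
m=\lfloor\tfrac18\log(1/\eta)\rfloor,\qquad p_j=16^{-m-j}\quad(j=1,\dots,m),\qquad p=p_1 .
\]
Then $p_j\ge\eta\ge1/L$. Fix sets $H_j\subseteq\mathbb K$ of density $p_j$. For each row $v$, each $j$ and each of the $N=|\mathbb K|^4$ polynomials $P$ of degree below $4$, take $1/p_j$ copies of the point $y(v,\omega)$ with
\[
\omega_\sigma=\mathbf 1[P(\sigma)\in H_j]-p_j .
\]
The block of points belonging to $(v,j)$ has size $N_j=N/p_j$ and sum zero. In total $L\le n\le32L^6$. So $m=\Theta((\log n)^{1-\varepsilon})$, and $\lambda^2\ge200/m$ for large $M$.

Suppose that $\Phi$ is satisfiable. Let $S$ consist of the points with $P(\sigma_v)\in H_j$, so $|S|=mLN$. In block $(v,j)$ we have $u_i=\mathbf 1_S(i)-p_j$. By pairwise independence,
\[
\sum_{i\in S}\ip{y_i}g=LN\sum_j(1-p_j)\,\ip fg\qquad(g\in V).
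\]
Thus $\sum_{i\in S}y_i$ is a nonzero multiple of $f$. We now verify \eqref{eq:criterion}.

\emph{Subset sums in a flat direction.} Let $g\perp f$ be a unit vector in $V$. Put $B_v^2=\|g_v\|_2^2+\|g_v\|_\infty^2/\eta$, so that $\E_vB_v^2\le2$. By $4$-wise independence, the mean of $\ip{y_i}g^4$ over block $(v,j)$ is at most
\[
3p_j^2\|g_v\|_2^4+p_j\|g_v\|_2^2\|g_v\|_\infty^2\le3p_j^2B_v^4 .
\]
Consider $a$ points with row index $v$, of which $a_j$ lie in block $(v,j)$. By H\"older's inequality the sum of $|\ip{y_i}g|$ over them is at most
\[
3^{1/4}\sqrt N\,B_v\sum_ja_j^{3/4}N_j^{-1/4}.
\]
Here $a_j\le\min(a,N_j)$, and the $N_j$ grow by factors of $16$. So the terms with $N_j\ge a$ sum to at most $2\sqrt a$, and the others to at most $\frac43\sqrt a$. The whole expression is at most $\sqrt{20Na}\,B_v$. Summing over $v$ by Cauchy--Schwarz, we obtain for every set $A$
\begin{equation}\label{eq:subset}
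\Bigl(\sum_{i\in A}\ip{y_i}g\Bigr)^2\le40LN|A|=\frac{40|S|}m\,|A| .
\end{equation}

\emph{The criterion.} Put $d(A)=\sum_{C\in\{S,S^c\}}\min(|A\cap C|,|C\setminus A|)\le2e(A)$. The numbers $\ip{y_i}g$ sum to zero on each $C$, so we may apply \eqref{eq:subset} to the smaller of $A\cap C$ and $C\setminus A$. This gives
\[
\Bigl(\sum_{i\in A}\ip{y_i}g\Bigr)^2\le\frac{80|S|}m\,d(A)\le\frac{160|S|}m\,e(A).
\]
Similarly, $\tilde u$ sums to zero on each $C$ and $|\tilde u_i|\le p$, so $|\tilde u(A)|\le2p\,e(A)$. We also have
\[
\tilde u(A)^2\le\|\tilde u\|_2^2\,e(A)\le\|u-\mathbf 1_S\|_2^2\,e(A)\le p|S|\,e(A).
\]
Finally $\bar u$ sums to zero, lies in $[1-p,1]$ on $S$ and is negative on $S^c$. So $|\bar u(A)|\le|S|$ and $\|\bar u\|_2^2\ge(1-p)^2|S|$. As $5p\le1/m$ and $p\le1/256$, the left side of \eqref{eq:criterion} is at most
\[
\frac{5p+160/m}{\lambda^2}\,|S|\,e(A)\le\frac{161}{200}\,|S|\,e(A)\le\|\bar u\|_2^2\,e(A).
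\]
So the dataset is $\lambda$-shrunk with partition $\{S,S^c\}$.

\emph{More clusters.} For $k>2$ add $k-2$ remote points. If $\|y_i\|\le R$ for all $i$, the points $x_i$ of Lemma \ref{lem:criterion} lie in the ball of radius $3R/\lambda\le3nR$ about the origin. Place the new points at distance more than $5n^2R$ from this ball and from each other. A cluster containing a new point and any other point then costs more than $\sum_i\|x_i\|^2$. So $S$, $S^c$ and the $k-2$ singletons form an optimal partition. Shrinking leaves the singletons fixed.

\emph{Deciding $\Phi$.} Run the supposed algorithm on the dataset for its polynomial time bound, which is $2^{o(M)}$. For each returned cluster, add up its points other than the remote ones. Accept if one of these sums is not $\eta$-flat. If $\Phi$ is satisfiable and the algorithm succeeds, one sum is a nonzero multiple of $f$, and we accept. If $\Phi$ is unsatisfiable, we never accept. This contradicts Theorem \ref{thm:eth}.
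\end{proof}

For equal clusters we use unbiased signs, so that flat directions look Gaussian.

\begin{lemma}\label{lem:gauss}
For each $\delta>0$ there are $t\ge2$ and $C$ such that for all $t$-wise independent uniform signs $\omega_\sigma$, all real vectors $c$ and all events $A$,
\[
|\E[\mathbf 1_A\;c\cdot\omega]|\le\Bigl(\bigl(\sqrt{2/\pi}+\delta\bigr)\|c\|_2+C\|c\|_\infty\Bigr)\sqrt{\Var\mathbf 1_A}\,.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a standard Gaussian, and suppose $\Pr[A]=\Pr[Y>a]$. Then $|\E[\mathbf 1_AY]|\le e^{-a^2/2}/\sqrt{2\pi}$. Comparing a square with its circumscribed disc gives $\Pr[|Y|\le|a|]^2\le1-e^{-a^2}$, that is, $4\Var\mathbf 1_A\ge e^{-a^2}$. Hence $|\E[\mathbf 1_AY]|\le\sqrt{2/\pi}\sqrt{\Var\mathbf 1_A}$.

Assume $\|c\|_2=1$. Along any sequence with $t\to\infty$ and $\|c\|_\infty\to0$, all moments of $c\cdot\omega$ converge to those of $Y$. So $c\cdot\omega$ converges to $Y$ in the quadratic Wasserstein distance. Thus there are $t$ and $C$ such that, whenever $\|c\|_\infty\le1/C$, there is a coupling with $\E(c\cdot\omega-Y)^2\le\delta^2$. In that case apply Cauchy--Schwarz to the centered variable $c\cdot\omega-Y$. If $\|c\|_\infty>1/C$, apply it to $c\cdot\omega$ itself.
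\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}(b)]
Put $\delta=(\lambda-\sqrt{2/\pi})/2$ and take $t,C$ from Lemma \ref{lem:gauss}. Apply Proposition \ref{prop:subspace} with $\varepsilon/2$. The dataset consists of the points $y(v,\omega)$, where $v$ is any row and $\omega$ runs over a $(t+1)$-wise independent space of uniform signs of size $|\mathbb K|^{t+1}$. Thus $\log n=\Theta(\log L)$. For a uniform data point $y$ we have $\E y=0$ and
\begin{equation}\label{eq:isotropic}
\E\,\ip yg\ip y{g'}=\ip g{g'}\qquad(g,g'\in V).
\end{equation}

Suppose that $\Phi$ is satisfiable. Then $u=\ip yf=\omega_{\sigma_v}$ is a uniform sign independent of $v$. The set $S=\{u=1\}$ has $n/2$ points, and by \eqref{eq:isotropic} its gravity center is $f$. Now $\tilde u=0$ and $\|\bar u\|_2^2=n$, so \eqref{eq:criterion} reads
\[
|\E[\mathbf 1_A\ip yg]|\le\lambda\nu,\qquad\text{where }\nu^2=\E\Var(\mathbf 1_A\mid u).
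\]
Write $\ip yg=Z_0+Z_1$, with $Z_0=g(v,\sigma_v)u$ and $Z_1=\sum_{\sigma\ne\sigma_v}g(v,\sigma)\omega_\sigma$. Since $g\perp f$, we have $\E[Z_0\mid u]=0$, and flatness gives $\E Z_0^2\le\eta$. So $|\E[\mathbf 1_AZ_0]|\le\sqrt\eta\,\nu$.

Given $v$ and $u$, the signs in $Z_1$ are uniform and $t$-wise independent. Apply Lemma \ref{lem:gauss} conditionally and average by Cauchy--Schwarz. As $\E\Var(\mathbf 1_A\mid v,u)\le\nu^2$, this gives
\[
|\E[\mathbf 1_AZ_1]|\le\bigl(\sqrt{2/\pi}+\delta+C\sqrt\eta\bigr)\nu .
\]
For large $M$ we have $(C+1)\sqrt\eta\le\delta$, so the dataset is $\lambda$-shrunk with partition $u$.

Run the supposed algorithm for its time bound, obtaining signs $z_i$. Accept if $g=\E_iz_iy_i$ is not $\eta$-flat. An unsatisfiable $\Phi$ is never accepted. By \eqref{eq:isotropic}, $\|g\|^2=\E_iz_i\ip{y_i}g\le\|g\|$, so $\|g\|\le1$. If $\Phi$ is satisfiable, the overlap equals $|\ip gf|$. When the algorithm succeeds and $M$ is large,
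\[
\E_v\|g_v\|_\infty^2\ge\ip gf^2\ge2^{-2(\log n)^{1-\varepsilon}}>\eta\ge\eta\|g\|^2,
\]
and we accept. This contradicts Theorem \ref{thm:eth}.
\end{proof}

\section{Examples}\label{sec:examples}

Suppose that a generator works in rounds. Each round applies arbitrary $\Gamma^{++}$ transforms and then contracts every cluster by the factor $1/2$. For $k=2$ and $n=10000$, the size of the experiment in \cite{Klopotek}, we have $\lambda_0>0.027$. After six rounds the Peng--Wei relaxation therefore returns the labels, whatever the initial data and the dimension. For fixed $k$ and large $n$, Theorem \ref{thm:main} says that $\frac12\log\log n+O(1)$ rounds always make the data easy. Under rETH, $(\frac12-\varepsilon)\log\log n$ rounds do not.

The origin of the logarithm can be seen in a single cluster on a line, with the points $\pm1/\sqrt j$ for $j=1,\dots,N$. Every subset $A$ satisfies $|A|\,\mu(A)^2\le4$, so no split lowers $Q$ by more than $8$. Yet the sum of squares exceeds $2\ln N$. A cluster can thus hold much more variance in one direction than any split reveals. In the datasets of Theorem \ref{thm:main}(b) this happens in every direction orthogonal to $f$ at once.

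\section{Final Remarks}\label{sec:final}

Clustering preserving transformations can be applied with any constant strength and, under rETH, still leave test data that no efficient algorithm labels correctly in all cases. This is a worst-case statement in high dimension. It does not claim that a typical generated dataset is hard.

Two questions remain open. We have not shown that the factor $\sqrt k$ in Theorem \ref{thm:main}(a) is needed when $k$ grows with $n$. For two equal clusters, $\sqrt{2/\pi}$ is the threshold for finding a correlated partition, but for exact recovery we only place the threshold between $1/2$ and $\sqrt{2/\pi}$.

\end{document}
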